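# Limit laws and a sharp threshold on the number of summaries for approximate Bayesian computation without identifiability

Claude

*Autonomous unpublished manuscript*

## SUMMARY

We find the large sample limits of approximate Bayesian computation (ABC) posterior measures with vanishing thresholds, in analytic models where neither the likelihood nor the summary statistics need identify the parameter. The limits can be random and can ignore most of the parameters that match the summaries. For independent data, we give necessary and sufficient conditions for the ABC posterior to be mutually contiguous with the exact posterior, and for the two to merge in total variation. Our main result concerns $k$ randomly chosen summaries and locates a phase transition at $k=2\lambda$, where $\lambda$ is the learning coefficient of singular learning theory. Above it, the two posteriors are mutually contiguous, even if a continuum of wrong distributions matches the summaries exactly. Below it, as soon as one wrong distribution matches, wrong distributions receive all of the limiting mass. The transition can occur far below the number of parameters: in an overfitted network with 100 parameters, eight random summaries almost surely succeed and seven almost surely fail.

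*Some key words:* Approximate Bayesian computation; Contiguity; Learning coefficient; Non-identifiable; Random features; Resolution of singularities

## 1. INTRODUCTION

Approximate Bayesian computation (ABC) replaces evaluation of a likelihood by a comparison of observed and simulated data (Sisson et al., 2018). The models to which it is applied are seldom tractable enough for identifiability to be checked, and many are known to lack it.

Our setting is as follows. The data $\mathbf X_n=(X_1,\dots,X_n)$ are generated at a parameter $\theta_0\in\mathbb T\subset\mathbb R^q$, and an independent sample $\mathbf Y_n$ is simulated at $\theta\in\mathbb T$. The two are compared through a statistic $S_n$ with values in a separable Hilbert space $\mathbb H$, such as a vector of summaries or a kernel mean embedding. Given a prior $\Pi$, a kernel $K$ and a threshold $\epsilon_n>0$, put

$$
\mathcal L_n(\theta)=\mathrm E\left[K\left\{\frac{\|S_n(\mathbf Y_n)-S_n(\mathbf X_n)\|}{\epsilon_n}\right\}\,\middle|\,\mathbf X_n\right],\qquad \mathcal C_n=\int\mathcal L_n\,\mathrm d\Pi. \tag{1}
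$$

Here $\mathcal C_n$ is the acceptance rate of rejection ABC. Following Nguyen et al. (2023), we call $\Pi_n=\mathcal L_n\Pi/\mathcal C_n$ the *pseudo-posterior* and $\bar\Pi_n=\mathrm E(\mathcal L_n)\Pi/\mathrm E(\mathcal C_n)$ the *coarsened posterior*. Either is set equal to $\Pi$ if its denominator vanishes.

Let $b(\theta)$ be the limit of $S_n(\mathbf Y_n)$, and write $F=b-b(\theta_0)$. We distinguish two equivalence sets,

$$
\Theta_0=\{\theta\in\mathbb T:F(\theta)=0\},\qquad \Theta_*=\{\theta\in\mathbb T:\theta\text{ and }\theta_0\text{ give the same law of the data}\}.
$$

We have $\Theta_*\subset\Theta_0$, and we call the points of $\Theta_0\setminus\Theta_*$ *spurious solutions*.

When $\Theta_0=\{\theta_0\}$ and the derivative of $b$ has full rank, the limiting shape of $\Pi_n$ was found by Frazier et al. (2018) and Li & Fearnhead (2018). Nguyen et al. (2023) dispensed with identifiability and proved that, for a small fixed threshold, both ABC posteriors concentrate near $\Theta_0$. Three questions remain when $\epsilon_n\to0$. How is the mass distributed over $\Theta_0$? When does ABC agree with exact Bayesian inference? How many summaries are needed to make spurious solutions harmless?

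Theorems 1, 2 and 3 answer these questions for analytic models, with no condition on ranks or on the geometry of either set. Proofs are in the Appendix.

## 2. WEAK CONVERGENCE WITH VANISHING THRESHOLDS

We write $\Rightarrow$ for convergence in distribution, give spaces of finite measures the weak topology, and make the following assumptions.

**A1** The set $\mathbb T=\{\theta\in\mathbb U:\psi_1(\theta)\ge0,\dots,\psi_l(\theta)\ge0\}$ is compact, where $\mathbb U\subset\mathbb R^q$ is open and connected and the $\psi_i$ are real analytic and not identically zero. The prior has support $\mathbb T$ and density $\pi=\varphi\prod_i\psi_i^{\alpha_i}$, with $\varphi$ positive and continuous and $\alpha_i\in\mathbb R$.

**A2** The map $b:\mathbb U\to\mathbb H$ is analytic and not constant. The variables $Z_{n,\theta}=n^{1/2}\{S_n(\mathbf Y_n)-b(\theta)\}$ satisfy $\sup_{n,\theta\in\mathbb T}\mathrm E\|Z_{n,\theta}\|^p<\infty$ for every $p$, and $Z_{n,\theta_n}\Rightarrow Z_\theta$ whenever $\theta_n\to\theta$ in $\mathbb T$. The $Z_\theta$ are centred Gaussian with a common support.

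**A3** The kernel $K:[0,\infty)\to[0,1]$ is non-increasing and positive near zero, and $u^pK(u)\to0$ as $u\to\infty$ for every $p$.

**A4** We have $\epsilon_n\to0$ and $c_n=n^{1/2}\epsilon_n\to c\in[0,\infty]$. If $c=0$, we also require that $n\epsilon_n\to\infty$, that the data be independent and identically distributed (IID), and that $S_n$ be the sample average of an $\mathbb R^k$-valued function whose covariance $\Sigma_\theta$ is non-singular for each $\theta\in\mathbb T$.

The first result describes the prior as seen from the zero set of an analytic map.

**PROPOSITION 1.** *Assume A1. Let $G$ be an analytic map from $\mathbb U$ to a separable Hilbert space that vanishes somewhere in $\mathbb T$ but not identically. There exist $s>0$, $m\in\mathbb N$, $p<\infty$ and a non-zero measure $\nu$ such that, with $V(r)=r^s\log^{m-1}(1/r)$,*

$$
\frac1{V(r)}\int\Phi\{\theta,G(\theta)/r\}\,\mathrm d\Pi(\theta)\xrightarrow[r\to0]{}\int\Phi\,\mathrm d\nu \tag{2}
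$$

*for every continuous $\Phi$ such that $(1+\|v\|)^p\Phi(\theta,v)$ is bounded. For a finite measure $\sigma$ on $\{\theta\in\mathbb T:G(\theta)=0\}\times\{a:\|a\|=1\}$, we have*

$$
\int\Phi\,\mathrm d\nu=\int\!\!\int_0^\infty\Phi(\theta,ta)\,t^{s-1}\,\mathrm dt\,\mathrm d\sigma(\theta,a). \tag{3}
$$

We call $\nu$ the *tangent measure* of $G$; a formula for it is given in (8). Spheres in $v$ are $\nu$-null, so $\Pi(\|G\|\le r)/V(r)$ has a positive finite limit.

From now on, $(s,m,V,\nu)$ refer to $G=F$. The following table defines a scale $r_n$, a normalization $\gamma_n$, a limiting likelihood $\ell$ and a random shift $Z$, with $\phi$ denoting the normal density.

| Regime | $r_n$ | $\gamma_n$ | $\ell(\theta,x)$ | $Z$ |
|---|---|---|---|---|
| $c=\infty$ | $\epsilon_n$ | $1$ | $K(\lVert x\rVert)$ | $0$ |
| $0<c<\infty$ | $n^{-1/2}$ | $1$ | $\mathrm E\,K(\lVert x+Z_\theta\rVert/c)$ | distributed as $Z_{\theta_0}$ |
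| $c=0$ | $n^{-1/2}$ | $c_n^k\int_{\mathbb R^k}K(\lVert y\rVert)\,\mathrm dy$ | $\phi(x;0,\Sigma_\theta)$ | distributed as $Z_{\theta_0}$ |

Let $Q_z(\mathrm d\theta,\mathrm dv)=\ell(\theta,v-z)\,\nu(\mathrm d\theta,\mathrm dv)$, and let $|Q_z|$ be its total mass.

**THEOREM 1.** *Under A1–A4, $0<|Q_Z|<\infty$ almost surely, and the following statements hold.*

*(i) The law of $(\theta,F(\theta)/r_n)$ under $\Pi_n$ converges in distribution to $Q_Z/|Q_Z|$, jointly with $\mathcal C_n/\{\gamma_nV(r_n)\}\Rightarrow|Q_Z|$.*

*(ii) The law of $(\theta,F(\theta)/r_n)$ under $\bar\Pi_n$ converges weakly to $\mathrm E(Q_Z)/\mathrm E|Q_Z|$.*

*(iii) If $c=\infty$ and $\{S_n(\mathbf X_n)-b(\theta_0)\}/\epsilon_n\to0$ almost surely, then the convergences in (i) hold almost surely.*

Assumption A1 allows boxes and simplices, with Dirichlet priors of arbitrary parameters. Assumption A2 allows dependent data, and A3 includes the accept/reject, triweight and Gaussian kernels. For IID averages, the law of the iterated logarithm gives the hypothesis of (iii) when $n\epsilon_n^2/\log\log n\to\infty$. Thus (iii) provides almost sure consistency with a vanishing threshold and also identifies the limit.

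*Remark 1.* Suppose that $\mathbb H=\mathbb R^k$ and that, on $\Theta_0$, every $\psi_i$ is positive and the Jacobian matrix $\dot b$ has rank $k$. By the coarea formula, $\nu$ is the product of Lebesgue measure in $v$ and the measure with surface density $\pi\det(\dot b\dot b^\top)^{-1/2}$ on $\Theta_0$. The integral $\int\ell(\theta,v-z)\,\mathrm dv$ does not depend on $(\theta,z)$, so the limit of $\Pi_n$ is this surface measure, normalized, in every regime. Section 5.3 shows how different the singular case can be.

## 3. AGREEMENT WITH THE EXACT POSTERIOR

Let $P_\theta$ be the law of one observation. Write $P_0=P_{\theta_0}$, with expectation $\mathrm E_0$, and make the following assumptions.

**B1** The data are IID. The laws $P_\theta$ $(\theta\in\mathbb T)$ are mutually absolutely continuous and not all equal, and $R(\theta)=\mathrm dP_\theta/\mathrm dP_0-1$ extends to an analytic map $R:\mathbb U\to L^2(P_0)$.

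**B2** The statistic $S_n$ is the sample average of $f=(f_1,\dots,f_k)$, which has moments of all orders and non-singular covariance under $P_0$. Its mean $b(\theta)$ under $P_\theta$ is not constant.

**B3** We have $n\epsilon_n\to\infty$ and $n^{1/2}\epsilon_n\to c<\infty$.

Then $F=AR$, where $Ag=\mathrm E_0(fg)$ is a bounded operator. The Cauchy–Schwarz and Rosenthal inequalities and Lindeberg's theorem show that B1–B3 imply A2 and A4.

Let $\Pi_n^*$ be the exact posterior and let $\mathcal C_n^*=\int\prod_i\{1+R(\theta)(X_i)\}\,\mathrm d\Pi(\theta)$. Denote by $(2\lambda,m^*,V^*,\nu^*)$ the objects of Proposition 1 for $G=R$, so that

$$
\Pi(\|R\|\le r)\asymp V^*(r)=r^{2\lambda}\log^{m^*-1}(1/r).
$$

The number $\lambda$ is the *learning coefficient* of Watanabe (2009). Indeed, the proof of Theorem 2 recovers his formula $\mathcal C_n^*\asymp_{\mathrm P}n^{-\lambda}(\log n)^{m^*-1}$. Here $\asymp_{\mathrm P}$ means that the ratio and its reciprocal are bounded in probability.

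We call $\Pi_n$ and $\Pi_n^*$ *mutually contiguous* if, for every sequence of sets $\mathbb A_n$ depending measurably on the data, $\Pi_n(\mathbb A_n)\to0$ in probability exactly when $\Pi_n^*(\mathbb A_n)\to0$ in probability. The two posteriors then have the same contraction rates for every function of the parameter. The relevant condition is

$$
\lim_{M\to\infty}\limsup_{r\to0}\ \Pi\big(\|R\|>Mr\ \big|\ \|F\|\le r\big)=0. \tag{4}
$$

Let $\xi$ be the centred Gaussian process on $L^2(P_0)$ whose covariance is the covariance under $P_0$. We construct it from an orthonormal series, so that it is jointly measurable and homogeneous. Take $Z=\xi(f)$ and put

$$
L(\theta,g)=\ell(\theta,Ag-Z),\qquad L^*(\theta,g)=\exp\{\xi(g)-\|g\|^2/2\}. \tag{5}
$$

Finally, let $\mathbb S$ be the smallest closed subspace of $L^2(P_0)$ that contains $\nu^*$-almost every $g$.

**THEOREM 2.** *Assume A1, A3 and B1–B3.*

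*(i) The posteriors $\Pi_n$ and $\Pi_n^*$ are mutually contiguous if and only if (4) holds.*

*(ii) Under (4), $I=\int L\,\mathrm d\nu^*$ and $I^*=\int L^*\,\mathrm d\nu^*$ are almost surely positive and finite, and*

$$
\left(\frac{\mathcal C_n}{\gamma_nV^*(r_n)},\ \frac{\mathcal C_n^*}{V^*(r_n)},\ \|\Pi_n-\Pi_n^*\|_{\mathrm{TV}}\right)\Rightarrow\left(I,\ I^*,\ \frac12\int\left|\frac LI-\frac{L^*}{I^*}\right|\mathrm d\nu^*\right).
$$

*(iii) We have $\|\Pi_n-\Pi_n^*\|_{\mathrm{TV}}\to0$ in probability if and only if (4) holds, $c=0$, and $\mathbb S\subset\operatorname{span}\{f_i-\mathrm E_0f_i:i\le k\}$.*

Condition (4) says that most parameters matching the summaries to within $r$ also match the distribution to within $O(r)$. Since "most" is measured by the prior, the condition does not exclude spurious solutions. In a regular model, $\mathbb S$ is the span of the scores. In a singular model it can have infinite dimension, and then contiguity is attainable with finitely many averages although merging is not.

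## 4. THE NUMBER OF SUMMARIES

We now choose the summaries at random, once, and independently of the data.

**C1** We have $f_i=\sum_{j\ge1}\zeta_{ij}e_j$ $(i\le k)$, with independent standard normal $\zeta_{ij}$. The functions $e_j$ satisfy $\sum_j\sup|e_j|<\infty$ and, together with the constants, span a dense subspace of $L^2(P_0)$. The dimension of $L^2(P_0)$ exceeds $k$.

Let $\varrho$ be the maximal rank of the derivative of $R$, which is the dimension of the model as a set of distributions.

**THEOREM 3.** *Assume A1, A3, B1, B3 and C1. For almost every $f$, B2 and statements (i)–(iii) hold.*

*(i) If $k>2\lambda$, or if $\Theta_0=\Theta_*$, then $\Pi_n$ and $\Pi_n^*$ are mutually contiguous.*

*(ii) If $k>2\lambda$ and $\Theta_0\ne\Theta_*$, then for all sufficiently small $\delta>0$,*

$$
\Pi_n(\|R\|>\delta)\asymp_{\mathrm P}n^{\lambda-k/2}(\log n)^{1-m^*}.
$$

*(iii) If $k<2\lambda$ and $\Theta_0\ne\Theta_*$, then $V(r)=r^k$, the limits in Theorem 1 give zero mass to $\Theta_*$, and $\|\Pi_n-\Pi_n^*\|_{\mathrm{TV}}\to1$ in probability.*

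*(iv) The event $\Theta_0\ne\Theta_*$ has positive probability if $k<\varrho$, and probability zero if $k>\varrho$.*

The functions in C1 can be chosen without knowledge of the model. For data in $\mathbb R^d$, enumerate the sines and cosines with rational frequencies and multiply the $j$th by $2^{-j}$.

Part (iv) is the usual dimension count for identification. Parts (i)–(iii) show that Bayesian inference obeys a different count: when $2\lambda<k<\varrho$, the summaries can fail to identify $P_0$, and yet ABC is contiguous with the exact posterior.

The reason is a competition between prior masses. At tolerance $r$, the true solutions contribute mass of order $r^{2\lambda}$, up to logarithms, and the spurious ones contribute order $r^k$. Spurious solutions can accumulate at the singular points of $\Theta_*$, so the proof has to compare these contributions at every scale between $r$ and $1$.

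**COROLLARY 1.** *Consider two models that contain $P_0$ and satisfy the assumptions of Theorem 3, with learning coefficients $\lambda_1$ and $\lambda_2$. Use the same $f$, $K$ and $\epsilon_n$ for both, with $k>2\max(\lambda_1,\lambda_2)$. For almost every $f$, the logarithm of the ratio of their acceptance rates differs from the exact log Bayes factor by $O_{\mathrm P}(1)$.*

*Remark 2.* At the boundary $k=2\lambda$, if $m^*=1$ then contiguity holds exactly when $\Theta_0=\Theta_*$, for almost every $f$. This is proved with Theorem 3. When $k=2\lambda$ and $m^*>1$, we have no simpler criterion than (4).

## 5. ILLUSTRATIVE EXAMPLES

### 5.1. An overfitted network

Each observation is a pair $(x,y)$, where $x$ is uniform on $[-1,1]$ and

$$
y\mid x\sim\mathrm N\{\eta_\theta(x),1\},\qquad \eta_\theta(x)=\sum_{j=1}^H\theta_{1j}\tanh(\theta_{2j}x).
$$

Take the uniform prior on $[-1,1]^{2H}$ and suppose that $\eta_{\theta_0}=0$. Then $R(\theta)=\exp(y\eta_\theta-\eta_\theta^2/2)-1$ satisfies B1, and $\|R\|^2$ is comparable to the Kullback–Leibler divergence. For this model, Aoyagi & Watanabe (2005) proved that

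$$
2\lambda=\frac{H+h^2+h}{2h+1},\qquad h=\lfloor H^{1/2}\rfloor,
$$

with $m^*=1$ unless $H$ is a square.

Spurious solutions exist almost surely whenever $k<H$. To see this, fix distinct $\theta_{2j}\in(0,1)$ and set every $\theta_{1j}$ to zero. At this point the derivatives $\partial R/\partial\theta_{1j}=y\tanh(\theta_{2j}x)$ are linearly independent, so the corresponding derivative of $F$ almost surely has rank $k$. The implicit function theorem gives nearby zeros of $F$ with $\eta_\theta\ne0$.

For $H=50$, there are 100 parameters and $2\lambda=106/15$. With seven random summaries, ABC almost surely has a limit carried by wrong distributions. With eight, the spurious solutions still contain a manifold of dimension 92. Nevertheless, ABC is mutually contiguous with the exact posterior, and its mass outside a small fixed neighbourhood of $\Theta_*$ has order $n^{-7/15}$.

### 5.2. An overfitted mixture

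Fit a mixture of $J$ laws $\mathrm N(\mu_j,I_d)$, with uniform priors on a box for the means and a $\mathrm{Dirichlet}(1/J,\dots,1/J)$ prior on the weights. Suppose that $P_0$ has $J_0<J$ components, with means inside the box. Assumptions A1 and B1 hold.

Require $J_0$ components to lie within $r$ of the true ones and the surplus weights to be at most $r$. This gives $\|R\|=O(r)$, and computing the prior mass of this event yields

$$
2\lambda\le J_0(d+1)-1+(J-J_0)/J<J_0(d+1).
$$

Hence $J_0(d+1)$ random summaries suffice, however large the fixed number $J$ is. Concentration statements about the exact posterior, such as the emptying of surplus components studied by Rousseau & Mengersen (2011), then carry over to ABC.

### 5.3. A random limit

Let $P_\theta=(1-\tau)\mathrm N(0,1)+\tau\mathrm N(\mu,1)$, with prior density proportional to $\tau^{-1/2}$ on $[0,1]\times[-1,1]$. Take $P_0=\mathrm N(0,1)$ and use the sample mean, so that $F=\tau\mu$ and $\Theta_0=\{\tau=0\}\cup\{\mu=0\}$.

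Substituting $\tau=rt/|\mu|$ in (2) gives $V(r)=r^{1/2}$. When $c=0$, the limit of $\Pi_n$ is carried by $\{\tau=0\}$, and $\mu$ has density proportional to

$$
|\mu|^{-1/2}\int_0^\infty t^{-1/2}\exp(tZ\operatorname{sign}\mu-t^2/2)\,\mathrm dt,\qquad Z\sim\mathrm N(0,1).
$$

One branch of $\Theta_0$ receives no mass, and the distribution on the other remains random. By the Hewitt–Savage law, $\Pi_n$ therefore has no almost sure weak limit.

Here $R=\tau(e^{\mu x-\mu^2/2}-1)$, so $\|R\|\asymp|F|$ and (4) holds. The space $\mathbb S$ is spanned by the functions $e^{\mu x-\mu^2/2}-1$ and has infinite dimension. A single average thus gives contiguity, while no finite family of averages satisfying B2 gives merging.

## 6. DISCUSSION

Theorem 1 continues the programme of Nguyen et al. (2023). Their assumptions require no smoothness and yield concentration near $\Theta_0$ for a fixed threshold. Analyticity lets us send the threshold to zero and find the limit on $\Theta_0$. The three regimes are those found in the regular case by Frazier et al. (2018); see also Li & Fearnhead (2018). Other work without identifiability concerns frequentist set estimation (Alvarez, 2023) or consistency for the equivalence set (Farahi et al., 2026).

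Marin et al. (2014) obtain the order of the marginal likelihood of a summary by assuming that $\Pi(\|F\|\le r)$ behaves as a power of $r$. Theorem 3 determines that power for random summaries and relates it to the full likelihood. Corollary 1 then gives conditions that exclude the unbounded discrepancies in Bayes factors described by Robert et al. (2011).

Random summaries were proposed by Shalizi (2021). Wieck-Sosa & Shalizi (2026a,b) prove identification and posterior consistency with $2q+1$ random Fourier features. Their identification holds simultaneously for all parameters and covers dependent data, whereas our exceptional set of summaries depends on $\theta_0$. In return, we need no identifiability, and we obtain contiguity and a converse. If $\theta_0$ is an interior point near which $\pi$ is bounded below, then $2\lambda\le q$, because $R$ is locally Lipschitz. Section 5.1 shows that $2\lambda$ can be of order $q^{1/2}$.

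The use of resolution of singularities in Bayesian asymptotics is due to Watanabe (2009). Proposition 1 is a vector-valued form of his state density expansion, and $L^*\nu^*/I^*$ corresponds to his limit of the exact posterior; see also Jin (2026). The exponent $\min(k,2\lambda)$ that emerges from Theorem 3 has analogues for local dimensions of projected measures (Hunt & Kaloshin, 1997) and for general elements of complex ideals (Lazarsfeld, 2004, Sec. 9.2). Our proof borrows their use of integrable negative moments and of transversality on a resolution. Equality of exponents alone does not give contiguity, which needs the finer condition (4).

Our results assume a compact, correctly specified analytic model, and Theorems 2 and 3 assume IID data. Contiguity does not imply that credible sets of a fixed level agree; the remaining discrepancy is quantified by Theorem 2(ii).

## APPENDIX

### Technical results

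The letter $C$ denotes a positive constant whose value may change. We write $u^\kappa=\prod_iu_i^{\kappa_i}$ and $u^{\beta-1}=\prod_iu_i^{\beta_i-1}$, and $[\![\cdot]\!]$ is the indicator of a statement. We use three external results.

*Resolution of singularities* (Hironaka, 1964; Bierstone & Milman, 1997; see Watanabe, 2009, Ch. 2). Let $h_1,\dots,h_j$ be real analytic on $\mathbb U$, none identically zero. There is a proper analytic map $\chi$ from a $q$-dimensional analytic manifold onto a neighbourhood of $\mathbb T$ that is an isomorphism over $\{\prod_ih_i\ne0\}$. In suitable coordinates centred at any given point, each $h_i\circ\chi$ and the Jacobian determinant of $\chi$ is a monomial times a nowhere vanishing analytic function.

*Parametric transversality* (Guillemin & Pollack, 1974, Sec. 2.3). If $\mathcal M$ is a manifold and $h:\mathbb R^N\times\mathcal M\to\mathbb R^k$ is a smooth submersion, then zero is a regular value of $h(\zeta,\cdot)$ for Lebesgue-almost every $\zeta$.

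*Extended continuous mapping* (van der Vaart, 1998, Thm. 18.11). Suppose that $U_n\Rightarrow U$ and that measurable maps satisfy $h_n(u_n)\to h(u)$ whenever $u_n\to u$, for all $u$ in a set containing $U$ almost surely. Then $h_n(U_n)\Rightarrow h(U)$.

**LEMMA 1.** *Under the assumptions of Proposition 1, there are finitely many charts $(\chi,\rho,\beta,\kappa,a)$ such that*

$$
\int h\,\mathrm d\Pi=\sum_{\mathrm{charts}}\int_{[0,1]^q}h\{\chi(u)\}\rho(u)u^{\beta-1}\,\mathrm du,\qquad G\{\chi(u)\}=u^\kappa a(u), \tag{6}
$$

*for all measurable $h\ge0$. Here $\beta\in(0,\infty)^q$, and $\kappa$ has non-negative integer entries. The maps $\chi$ and $a$ are analytic near $[0,1]^q$, and $a$ never vanishes there. The function $\rho$ is continuous on $[0,1]^q$ and positive on $[0,1)^q$. The union of the sets $\chi([0,1]^q)$ is $\mathbb T$.*

*Proof.* Resolve $\|G\|^2,\psi_1,\dots,\psi_l$. Cover the compact set $\chi^{-1}(\mathbb T)$ by finitely many coordinate cubes $(-1,1)^q$, with the monomial forms valid near their closures. Normalize the functions $\prod_i(1-u_i^2)$ to a partition of unity on that set.

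Each $\psi_i\circ\chi$ has constant sign on each open orthant. Keep the orthants where all these signs are positive, and reflect them onto $(0,1)^q$. A change of variables gives the first identity, and $\beta_i>0$ because $\Pi$ is finite. The images of the closed cubes form a compact subset of $\mathbb T$ of full prior mass, so they cover $\mathbb T$.

Since $\|G\circ\chi\|^2\ge0$, it equals $u^{2\kappa}$ times a positive function. If $\kappa_i\ge1$, then $G\circ\chi$ vanishes on $\{u_i=0\}$, so its power series is divisible by $u_i$. Repeated division gives an analytic $a$, and $\|a\|^2$ is that positive function. $\square$

Define

$$
\ell_n(\theta,x)=\gamma_n^{-1}\,\mathrm E\,K\big(\|r_nx+n^{-1/2}Z_{n,\theta}\|/\epsilon_n\big).
$$

**LEMMA 2.** *Assume A1–A4.*

*(a) For every $p$, we have $\ell_n(\theta,x)\le C_p(1+\|x\|)^{-p}$ for all large $n$, uniformly in $(\theta,x)$.*

*(b) We have $\ell_n(\theta_n,x_n)\to\ell(\theta,x)$ whenever $(\theta_n,x_n)\to(\theta,x)\notin\mathcal N$, where each $\theta$-section of $\mathcal N$ meets every line in $\mathbb H$ in a Lebesgue-null set.*

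*(c) If $c<\infty$, $\mathbb H=\mathbb R^k$ and the $Z_\theta$ have non-singular covariances, then $\mathcal N$ is empty and $\ell>0$.*

*Proof.* First let $c>0$. For large $n$,

$$
\ell_n(\theta,x)\le K(\|x\|/C)+\mathrm P(\|Z_{n,\theta}\|\ge\|x\|/2),
$$

which gives (a). Let $\Delta$ be the countable set of discontinuities of $K$. By A2, the convergence in (b) holds outside $\mathcal N=\{\|x\|\in\Delta\}$ when $c=\infty$, and outside $\mathcal N=\{\mathrm P(\|x+Z_\theta\|/c\in\Delta)>0\}$ when $c<\infty$. A line meets a sphere at most twice, so Fubini's theorem gives the stated property of $\mathcal N$. Part (c) is immediate.

For $c=0$ we use band-limited test functions, as in Breiman (1968, Ch. 10). If $h$ is continuous and integrable, with compactly supported Fourier transform $\hat h$, then

$$
c_n^{-k}\,\mathrm E\,h\left(\frac{x+Z_{n,\theta}}{c_n}\right)=\frac1{(2\pi)^k}\int\hat h(c_nt)e^{i\langle t,x\rangle}\,\mathrm E\,e^{i\langle t,Z_{n,\theta}\rangle}\,\mathrm dt. \tag{7}
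$$

On the support of the integrand, $\|t\|/n^{1/2}\le C/(n\epsilon_n)\to0$. By A2, third moments are uniformly bounded and $\Sigma_\theta$ is continuous, hence uniformly non-singular. Taylor expansion therefore bounds the characteristic function in (7) by $\exp(-\|t\|^2/C)$ for large $n$. Thus (7) is uniformly bounded, and it tends to $\phi(x;0,\Sigma_\theta)\int h$ along $(\theta_n,x_n)\to(\theta,x)$.

The function

$$
h_0(y)=\prod_{j=1}^k\left\{\frac{\sin^2y_j}{y_j^2}+\frac{\cos^2y_j}{(y_j+\pi/2)^2}\right\}
$$

is of this type, and $h_0(y)\ge C^{-1}(1+\|y\|)^{-2k}$. Apply (7) to $h_0(y)e^{i\langle w,y\rangle}$ for each $w$. By Lévy's continuity theorem, the measures $c_n^{-k}h_0(y)\,\mathrm P\{(x_n+Z_{n,\theta_n})/c_n\in\mathrm dy\}$ converge weakly to $\phi(x;0,\Sigma_\theta)h_0(y)\,\mathrm dy$. Integrating the bounded, almost everywhere continuous function $K(\|y\|)/h_0(y)$ proves (b) and (c).

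For (a), split the sample in half and write $Z_{n,\theta}=W_1+W_2$. The uniform bound on (7) also holds with either $W_j$ in place of $Z_{n,\theta}$. Moreover, $K(\|y\|)\le K(\|y\|)^{1/2}\le Ch_0(y)$. Either $\|x+Z_{n,\theta}\|\ge\|x\|/2$, or some $\|W_j\|\ge\|x\|/4$. In the second case, condition on that $W_j$ and apply the bound to the other half. Once $c_n\le1$, this gives

$$
\ell_n(\theta,x)\le CK(\|x\|/2)^{1/2}+C\sum_{j=1}^2\mathrm P(\|W_j\|\ge\|x\|/4),
$$

and (a) follows from A2 and A3. $\square$

### Proofs of main results

#### Proof of Proposition 1

Fix a chart with $\kappa\ne0$; one exists because $G$ has a zero. For this chart let $s=\min_{\kappa_i>0}\beta_i/\kappa_i$. Write $u=(u',u'')$, where $u'$ comprises the $m$ coordinates attaining the minimum, and split $\beta$ and $\kappa$ accordingly. Put $\Psi(u,t)=\Phi\{\chi(u),ta(u)\}\rho(u)$, so that $|\Psi|\le C(1+t)^{-p}$. The chart contributes $\int\Psi(u,u^\kappa/r)u^{\beta-1}\,\mathrm du$ to the integral on the left of (2).

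For the coordinates in $u'$, substitute $u_i^{\kappa_i}=e^{-Tw_i}$, with $T>0$ and $w$ in the unit simplex. Then replace $T$ by $t=u^\kappa/r$. With $\mathrm dw$ the uniform probability measure and $C_0^{-1}=(m-1)!\prod_i\kappa_i'$, the contribution becomes

$$
C_0r^s\iiint[\![T>0]\!]\,T^{m-1}\,\Psi(u',u'',t)\,t^{s-1}(u'')^{\beta''-s\kappa''-1}\,\mathrm dw\,\mathrm dt\,\mathrm du'',
$$

where $T=\log(1/r)+\log\{(u'')^{\kappa''}/t\}$.

As $r\to0$, we have $T/\log(1/r)\to1$ and $u'\to0$ almost everywhere. For $r\le1/e$, we also have $T/\log(1/r)\le1+|\log t|$. Every entry of $\beta''-s\kappa''$ is positive. If $p>s$, dominated convergence shows that the contribution, divided by $r^s\log^{m-1}(1/r)$, tends to

$$
C_0\int\!\!\int_0^\infty\Phi\{\chi(0,u''),ta(0,u'')\}\,t^{s-1}\,\mathrm dt\ \rho(0,u'')(u'')^{\beta''-s\kappa''-1}\,\mathrm du''. \tag{8}
$$

This defines a non-zero measure, and $G\{\chi(0,u'')\}=0$. Rescaling $t$ by $\|a(0,u'')\|$ puts it in the form (3).

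Choose $p$ larger than every chart's $s$. Charts with $\kappa=0$ contribute $O(r^p)$. The proposition follows on summing (8) over the charts with the least $s$ and, among those, the greatest $m$. $\square$

#### Proof of Theorem 1

Put $z_n=\{S_n(\mathbf X_n)-b(\theta_0)\}/r_n$. By A2, $z_n\Rightarrow Z$ and its moments are bounded. Also,

$$
\mathcal L_n(\theta)=\gamma_n\ell_n\{\theta,F(\theta)/r_n-z_n\}.
$$

Let $\nu_n$ be the image of $\Pi/V(r_n)$ under $\theta\mapsto(\theta,F(\theta)/r_n)$, and let $Q_{n,z}=\ell_n(\theta,v-z)\nu_n$. Then $|Q_{n,z_n}|=\mathcal C_n/\{\gamma_nV(r_n)\}$, and the normalization of $Q_{n,z_n}$ is the law in (i). By Lemma 2(a), for every $p$,

$$
\ell_n(\theta,v-z)\le C_p(1+\|z\|)^p(1+\|v\|)^{-p}. \tag{9}
$$

Take $p$ from Proposition 1, so that $(1+\|v\|)^{-p}\nu_n$ converges weakly to $(1+\|v\|)^{-p}\nu$. For deterministic $y_n\to z$, the functions $(1+\|v\|)^p\ell_n(\theta,v-y_n)$ are uniformly bounded by (9). By Lemma 2(b) and (3), they converge along all sequences approaching $\nu$-almost any point. Extended continuous mapping gives $Q_{n,y_n}\to Q_z$ weakly, with $|Q_z|<\infty$. A second application gives $Q_{n,z_n}\Rightarrow Q_Z$. Under the hypothesis of (iii), the deterministic statement applies directly to almost every sample path.

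The kernel is positive near zero, and $Z$ almost surely lies in the common support of the $Z_\theta$. Hence $\ell(\theta,v-Z)>0$ for every $\theta$ and all small $v$. By (3), $|Q_Z|>0$, and normalization proves (i) and (iii).

Finally, (9) gives $|Q_{n,z_n}|\le C(1+\|z_n\|)^p$, which is uniformly integrable. Thus $\mathrm E(Q_{n,z_n})\to\mathrm E(Q_Z)$ weakly, which proves (ii). $\square$

#### Proof of Theorem 2

Here $r_n=n^{-1/2}$. Let $\nu_n^*$ be the image of $\Pi/V^*(r_n)$ under $\theta\mapsto(\theta,g)$, where $g=R(\theta)/r_n$. Write $\xi_n(h)=n^{-1/2}\sum_i\{h(X_i)-\mathrm E_0h\}$, so that $z_n=\xi_n(f)$. Relative to $\nu_n^*$, the two posteriors have unnormalized densities

$$
L_n=\ell_n(\theta,Ag-z_n),\qquad L_n^*=\prod_{i=1}^n\{1+n^{-1/2}g(X_i)\}.
$$

Their integrals $I_n$ and $I_n^*$ are the first two entries on the left in (ii). Steps 1 and 2 assume (4), but do not use it for conclusions about $L_n^*$ alone.

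*Step 1: tails.* We show that, for each $\eta>0$,

$$
\lim_{M\to\infty}\limsup_n\ \mathrm P\left\{\int_{\|g\|>M}(L_n+L_n^*)\,\mathrm d\nu_n^*>\eta\right\}=0. \tag{10}
$$

By Lemma 1, the directions $R(\theta)/\|R(\theta)\|$ form a relatively compact set. Bounded functions are dense in $L^2(P_0)$, so there is a finite vector $\tilde f$ of bounded functions with $\|\mathrm E_0\{\tilde fR(\theta)\}\|\ge\|R(\theta)\|$ on $\mathbb T$.

The event $\Omega_B=\{\|\xi_n(\tilde f)\|\le B\}$ has probability at least $1-C/B^2$. Under $P_\theta^n$, the mean of $\xi_n(\tilde f)$ has norm at least $\|g\|$. Hoeffding's inequality gives

$$
\mathrm E([\![\Omega_B]\!]L_n^*)=P_\theta^n(\Omega_B)\le C_B\exp(-\|g\|^2/C).
$$

Proposition 1 and Markov's inequality now give (10) for $L_n^*$.

By (4), there is an $M_0$ such that $\Pi(\|F\|\le r)\le2\Pi(\|R\|\le M_0r)$ for small $r$. Hence $V\le CV^*$. With $p$ as in Proposition 1 for $F$, and any $B\ge1$,

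$$
\int_{\|g\|>M}\frac{\mathrm d\nu_n^*}{(1+\|Ag\|)^{p+1}}\le\frac{\Pi(\|R\|>Mr_n,\ \|F\|\le Br_n)}{V^*(r_n)}+\frac CB\int\frac{\mathrm d\nu_n}{(1+\|v\|)^p}.
$$

The last integral is bounded. The first term vanishes as $n\to\infty$ and then $M\to\infty$, by (4). Letting $B\to\infty$ and using (9) proves (10) for $L_n$.

*Step 2: convergence of integrals.* Consider points $(\theta_n,g_n)\to(\theta,g)$ with $g_n=R(\theta_n)/r_n$. Convergence in $L^2(P_0)$ implies that

$$
\max_i|g_n(X_i)|=o_{\mathrm P}(n^{1/2}),\qquad n^{-1}\sum_ig_n(X_i)^2=\|g\|^2+o_{\mathrm P}(1),\qquad \xi_n(g_n-g)=o_{\mathrm P}(1).
$$

Hence $\log L_n^*(\theta_n,g_n)=\xi_n(g)-\|g\|^2/2+o_{\mathrm P}(1)$. By the central limit theorem and Lemma 2(b,c), the values of $(L_n,L_n^*)$ along finitely many such sequences converge jointly in distribution to those of $(L,L^*)$.

Let $\Gamma$ be a Lipschitz map from $\mathbb R^2$ to a Euclidean space, with $\Gamma(0)=0$. Fix $M$. The restrictions of $\nu_n^*$ to $\{\|g\|\le M\}$ converge weakly to that of $\nu^*$. On this set, $L_n\le C$ and

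$$
\mathrm E(L_n^{*2})=(1+\|g\|^2/n)^n\le e^{M^2},
$$

and the same bounds hold for $L$ and $L^*$.

Approximate the integral of $\Gamma(L_n,L_n^*)$ over this set by Monte Carlo, using $N$ independent draws from the normalized restriction, independent of the data. The mean square error is at most $C_M/N$, uniformly in large $n$ and also in the limit. For fixed $N$, couple the draws so that they converge almost surely. The joint convergence just proved shows that the Monte Carlo approximations converge in distribution. Letting $N\to\infty$ gives convergence of the restricted integrals.

By (10) and these moment bounds, $I_n+I_n^*$ is tight. The restricted integrals of $L+L^*$ are therefore tight as $M\to\infty$, so $I+I^*<\infty$ almost surely. Using (10) to remove the restriction, we obtain

$$
\int\Gamma(L_n,L_n^*)\,\mathrm d\nu_n^*\Rightarrow\int\Gamma(L,L^*)\,\mathrm d\nu^*. \tag{11}
$$

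Both $I$ and $I^*$ are positive, because $L$ and $L^*$ are.

*Step 3: part (ii).* The random function $\tau\mapsto\int|L_n-\tau L_n^*|\,\mathrm d\nu_n^*$ has Lipschitz constant $I_n^*$, which is tight. By (11), it therefore converges in distribution locally uniformly, jointly with $(I_n,I_n^*)$. Its value at $\tau=I_n/I_n^*$, divided by $2I_n$, is $\|\Pi_n-\Pi_n^*\|_{\mathrm{TV}}$. This proves (ii).

*Step 4: part (i).* Assume (4). For any sets $\mathbb A_n$ and any $\tau>0$,

$$
I_n\Pi_n(\mathbb A_n)\le\tau I_n^*\Pi_n^*(\mathbb A_n)+\int(L_n-\tau L_n^*)_+\,\mathrm d\nu_n^*.
$$

By (11), the last term converges in distribution to $\int(L-\tau L^*)_+\,\mathrm d\nu^*$. This tends to zero as $\tau\to\infty$, because $L^*>0$. Thus $\Pi_n^*(\mathbb A_n)\to0$ implies $\Pi_n(\mathbb A_n)\to0$, in probability. Since $L>0$, the same argument gives the converse.

Now drop assumption (4). Lemma 2(b,c) and compactness show that $\ell_n$ is eventually bounded below on $\mathbb T\times\{\|x\|\le B\}$, for each $B$. Theorem 1 gives $\mathcal C_n=O_{\mathrm P}(1)\gamma_n\Pi(\|F\|\le r_n)$. Consequently, uniformly over sets $\mathbb A$,

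$$
\Pi\big(\mathbb A\ \big|\ \|F\|\le r_n\big)\le O_{\mathrm P}(1)\,\Pi_n(\mathbb A). \tag{12}
$$

Steps 1 and 2 give $\Pi_n^*(\|R\|>M_nr_n)\to0$ in probability whenever $M_n\to\infty$. If the posteriors are mutually contiguous, then (12) gives $\Pi(\|R\|>M_nr_n\mid\|F\|\le r_n)\to0$ for every such sequence. This is (4) along $r=r_n$. It extends to all $r\to0$ by monotonicity, since $r_{n+1}/r_n\to1$ and $V(r_{n+1})/V(r_n)\to1$.

*Step 5: part (iii).* Merging implies contiguity, so we may assume (4). By (ii), merging holds exactly when $L/L^*$ is almost surely constant $\nu^*$-almost everywhere.

Let $\xi'$ be an independent copy of $\xi$, and put $Z'=\xi'(f)$. Given $\xi$, let $\mathrm P'$ be the law of $\xi'$ reweighted by $K(\|Z'-Z\|/c)$ and normalized if $c>0$, and conditioned on $Z'=Z$ if $c=0$. Tilting by $\exp\{\xi'(g)-\|g\|^2/2\}$ shifts $Z'$ by $Ag$. Hence, for $\theta\in\Theta_*$ and centred $a$,

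$$
\frac{L(\theta,ta)}{L^*(\theta,ta)}=\ell(\theta_0,-Z)\,\mathrm E'\exp[t\{\xi'(a)-\xi(a)\}].
$$

A moment generating function is constant on $t>0$ only when the variable vanishes almost surely. By (3), merging is therefore equivalent to $\mathrm P'\{\xi'(a)=\xi(a)\}=1$ for almost every direction $a$ under the angular part of $\nu^*$.

If $c>0$, this never holds, because $\xi'(a)$ has a density under $\mathrm P'$. If $c=0$, it holds exactly when $\xi'(a)$ has zero conditional variance given $Z'$, that is, when $a\in\operatorname{span}\{f_i-\mathrm E_0f_i\}$. $\square$

#### Proof of Theorem 3

For every non-zero centred $g$, C1 gives $\sum_j\{\mathrm E_0(e_jg)\}^2>0$. The restriction of $A$ to any fixed finite-dimensional space of centred functions thus has independent non-degenerate Gaussian rows. Almost surely, then, $f$ is bounded, $A$ maps the centred functions onto $\mathbb R^k$, and $AR\not\equiv0$. This gives B2.

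*Step 1: transversality.* Apply Lemma 1 to $R$. In each chart, $a(u)$ is centred and

$$
F\{\chi(u)\}=u^\kappa Aa(u).
$$

By compactness, there is a $J$ such that the vector $(\mathrm E_0\{e_ja(u)\})_{j\le J}$ is nowhere zero on the cube. Condition on the $\zeta_{ij}$ with $j>J$. The map $((\zeta_{ij})_{j\le J},u)\mapsto Aa(u)$ is then a submersion already in its first argument.

Apply parametric transversality to every relatively open face of every cube, including the interiors. Almost surely, zero is a regular value of the restriction of $Aa$ to each face. Fix such an $f$; constants may now depend on it.

Let $u^\circ$ be a zero of $Aa$, and put $\mathcal I=\{i:u_i^\circ=0\}$. Near $u^\circ$, we can replace $k$ of the coordinates for which $0<u_i^\circ<1$ by $y=Aa(u)$, keeping all the others. In particular, $Aa$ also has zeros in the open cube. On a small neighbourhood of $u^\circ$ in the cube, with $t=\prod_{i\in\mathcal I}u_i^{\kappa_i}$,

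$$
\|R\circ\chi\|\asymp t,\qquad\|F\circ\chi\|\asymp t\|y\|,\qquad\rho(u)u^{\beta-1}\,\mathrm du\le C\prod_{i\in\mathcal I}(u_i^{\beta_i-1}\,\mathrm du_i)\,\mathrm dy\,\mathrm d\tilde u, \tag{13}
$$

where $\tilde u$ denotes the remaining, bounded, coordinates. Finitely many such neighbourhoods cover all the zeros. Outside them, $\|Aa\|$ is bounded below, so $\|F\|\ge\|R\|/C$.

For each neighbourhood, let $W$ be the image under $t$ of the measure $\prod_{i\in\mathcal I}u_i^{\beta_i-1}\,\mathrm du_i$ on $[0,1]^{\mathcal I}$. The function $\rho$ is bounded below on $[0,1/2]^q$, we have $u^\kappa\le t$, and halving the coordinates does not increase $t$. Therefore (6) gives $W[0,x]\le C\,\Pi(\|R\|\le Cx)$. By Proposition 1,

$$
W[0,Br]\le CB^{2\lambda}V^*(r)\qquad(B\ge1,\ r\le1/e). \tag{14}
$$

*Step 2: part (i).* For large $M$, the set $\{\|F\|\le r,\ \|R\|>Mr\}$ lies within the neighbourhoods above. There, (13) forces $\|y\|\le C/M$ and $t\le Cr/\|y\|$. If $k>2\lambda$, integrating first in $t$ and using (14) gives

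$$
\Pi(\|F\|\le r,\ \|R\|>Mr)\le CV^*(r)\int_{\|y\|\le C/M}\|y\|^{-2\lambda}\,\mathrm dy\le CM^{2\lambda-k}V^*(r).
$$

Also, $\Pi(\|F\|\le r)\ge\Pi(\|R\|\le r/\|A\|)\ge V^*(r)/C$ for small $r$. Hence (4) holds.

If $\Theta_0=\Theta_*$, no $Aa$ has a zero, since a zero in the open cube gives a spurious solution. Then $\|F\|\ge\|R\|/C$ everywhere, and (4) holds for any $k$. In both cases Theorem 2(i) applies.

*Step 3: part (ii).* Suppose that $\Theta_0\ne\Theta_*$, with $k$ arbitrary for the moment. The charts cover $\mathbb T$, so some $Aa$ has a zero, and hence a regular zero in the open cube. There $\rho>0$ and $R\circ\chi\ne0$. For some $\delta_0>0$ and all small $r$, it follows that

$$
\Pi(\|F\|\le r,\ \|R\|>\delta_0)\ge r^k/C. \tag{15}
$$

In the other direction, for all $r,\delta>0$,

$$
\Pi(\|F\|\le r,\ \|R\|>\delta)\le C(r/\delta)^k. \tag{16}
$$

Indeed, for small $r/\delta$ this set lies within the neighbourhoods of Step 1 and has $\|y\|\le Cr/\delta$. Otherwise the bound is trivial.

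Now let $k>2\lambda$ and $\delta\le\delta_0$. By (9) with $p=k+1$ and (16), $\int_{\|R\|>\delta}\mathcal L_n\,\mathrm d\Pi=O_{\mathrm P}(\gamma_nr_n^k)$. Theorem 2(ii) gives $\mathcal C_n\asymp_{\mathrm P}\gamma_nV^*(r_n)$, so $\Pi_n(\|R\|>\delta)=O_{\mathrm P}\{r_n^k/V^*(r_n)\}$. The matching lower bound follows from (12), (15) and $V\le CV^*$. This proves (ii).

Remark 2 also follows. If $k=2\lambda$ and $m^*=1$, then (4) would imply $V(r)\le Cr^k$. By (15), $\Pi(\|R\|>\delta_0\mid\|F\|\le r)$ would then be bounded below, contradicting (4).

*Step 4: part (iii).* Integrating first in $y$ in (13), and summing over the neighbourhoods, gives

$$
\Pi(\|F\|\le r,\ \|R\|\le\delta)\le\Pi(\|R\|\le Cr)+Cr^k\sum\int_{[0,C\delta]}t^{-k}\,W(\mathrm dt).
$$

Let $k<2\lambda$. The first term on the right is $o(r^k)$. By (14), the integrals are finite and tend to zero with $\delta$. Together with (15) and (16), this gives $\Pi(\|F\|\le r)\asymp r^k$, so $V(r)=r^k$.

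Apply the portmanteau theorem to the open set $\{\|R(\theta)\|<\delta,\ \|v\|<1\}$ and let $\delta\to0$. We obtain $\nu(\Theta_*\times\{\|v\|<1\})=0$, and then $\nu(\Theta_*\times\mathbb R^k)=0$ by (3). The limits in Theorem 1 therefore give no mass to $\Theta_*$.

In particular, $\Pi_n(\|R\|\le\delta)$ tends to zero in probability as $n\to\infty$ and then $\delta\to0$. On the other hand, $\Pi_n^*(\|R\|\le\delta)\to1$ in probability for every $\delta>0$. Hence the total variation distance tends to one.

*Step 5: part (iv).* At a regular zero of $Aa$ in an open cube, $F\circ\chi=AR\circ\chi$ has rank $k$, so $k\le\varrho$. Thus $\Theta_0=\Theta_*$ almost surely when $k>\varrho$.

Let $k<\varrho$. By analyticity, there is an interior point $\theta_1$ of $\mathbb T$ at which $R(\theta_1)\ne0$ and the derivative $\dot R(\theta_1)$ has rank $\varrho$. Let $\mathbb E$ be spanned by $R(\theta_1)$ and the range of $\dot R(\theta_1)$. Since $\varrho-1\ge k$, some linear map $A^\circ:\mathbb E\to\mathbb R^k$ annihilates $R(\theta_1)$ and makes $A^\circ\dot R(\theta_1)$ surjective.

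The $e_j$ separate the points of $\mathbb E$, so $A^\circ g=\mathrm E_0(f^\circ g)$ for some $f^\circ$ whose components are finite combinations of the $e_j$. By the implicit function theorem, every $f$ uniformly close to $f^\circ$ gives a zero of $F$ near $\theta_1$, and this zero is spurious. Such $f$ have positive probability: with positive probability a long initial block of the $\zeta_{ij}$ is close to the coefficients of $f^\circ$, and independently the remainder of the series is uniformly small. $\square$

#### Proof of Corollary 1

Theorems 2 and 3(i) give $\mathcal C_n/(\gamma_n\mathcal C_n^*)\asymp_{\mathrm P}1$ for each model. The factor $\gamma_n$ is common to both models, and the ratio of the two values of $\mathcal C_n^*$ is the exact Bayes factor. $\square$
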